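# Truthful Budgeted Influence Maximization with the Optimal Large-Market Ratio in Time Nearly Linear in the Sample Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *budgeted influence maximization (BIM)*, an advertiser with budget $B$ hires seed users to maximize their expected influence. Scalable algorithms take the users' costs as given, although users quote their own prices. A truthful mechanism must pay each seed the highest quote at which she would still be hired, and these payments must fit in $B$. To our knowledge, the best published polynomial-time ratio for this problem is about $0.387$, even when no single user matters much. Moreover, the direct way to find the payments is to rerun the selection once per seed.

We show that in large markets, the optimal ratio and all payments can be obtained with polylogarithmically many passes over a sample of reverse reachable sets. For any weighted coverage function on $n$ users, our mechanism is universally truthful and individually rational, and it never exceeds the budget. Its expected value is at least $(1-1/e-\epsilon)\mathrm{OPT}$, less $\mathrm{poly}(\epsilon^{-1}\log n)$ times the largest value of a single user. For fixed $\epsilon$, it takes nearly linear work in the size of the set system and has polylogarithmic depth. The ratio $1-1/e$ cannot be improved even with unlimited computation. The result is asymptotic: our polynomials have large degree.

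## 1. INTRODUCTION

*Influence maximization (IM)* asks for a few users whose adoption of a product triggers a large cascade [14]. Bian, Guo, Wang and Yu [6] observe that a celebrity and an ordinary user charge very different fees, and they study the budgeted version. Their IMAGE framework samples *reverse reachable (RR)* sets and selects seeds in time linear in the sample.

The fees in [6] are derived from reported pay rates. A real advertiser has to ask for them, and a user who is paid her quote will inflate it. Singer [19, 20] introduced *budget feasible mechanisms* to address this. For additive values in large markets, Anari, Goel and Nikzad [2] proved that the best truthful ratio is $1-1/e$. For overlapping (submodular) values, they obtained $1/3$ in polynomial time and $1/2$ in exponential time. Jalaly and Tardos [13] raised the former to about $0.387$.

Private costs thus appear to hurt in two ways. First, overlap and incentives each cost a factor $1-1/e$ on their own, and the losses could compound. Second, truthful payments are counterfactual quantities, one per seed. This brings back the dependence on the seed set size that IMAGE removes from its selection phase. We show that both effects can be avoided in large markets. Our contributions are as follows.

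- We give a concave program whose solution pays for overlap and incentives with a single factor $1-1/e$.
- We introduce *batch pricing*, which reads the prices of many users from one solution of the program. Truthfulness is exact, whatever the numerical error.
- We solve the program to high accuracy in nearly linear time. Polylogarithmically many solutions then determine all seeds and payments.

## 2. PRELIMINARIES

### 2.1 Problem Definition

Let $G=(V,E)$ have $n\ge2$ nodes and $m$ edges. Let $\sigma(S)$ be the expected influence of $S$ under the independent cascade (IC) or linear threshold (LT) model [14], and put $\sigma_{\max}=\max_v\sigma(\{v\})$.

A family $\mathcal R$ of nonempty subsets of $V$ with weights $w_R>0$ defines the *coverage function*
$$f(S)=\sum_{R\in\mathcal R:\,R\cap S\ne\emptyset}w_R .$$
We write $f_{\max}=\max_vf(\{v\})$ and $\|\mathcal R\|=n+\sum_R|R|$.

**Definition 1 (Truthful BIM).** The objective and the budget $B$ are public. Each user has a private nonnegative cost and submits a bid. A mechanism hires a set $S$ and pays its members. It is

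- *universally truthful* if, for every outcome of its random choices, bidding the true cost is a dominant strategy;
- *individually rational* if every hired user is paid at least her bid;
- *budget feasible* if the payments always total at most $B$.

The benchmark $\mathrm{OPT}$ is the largest value of a set whose true costs total at most $B$.

We count arithmetic operations on reals, including $\exp$, $\ln$ and uniform random draws.

**Theorem 1.** *For every coverage function $f$ and $\epsilon\in(0,1)$, there is a universally truthful, individually rational and budget feasible mechanism with*
$$\mathbb E f(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}-\mathrm{poly}(\epsilon^{-1}\log n)\,f_{\max}.$$
*It computes $S$ and all payments with $\|\mathcal R\|\cdot\mathrm{poly}(\epsilon^{-1}\log n)$ operations, in parallel depth $\mathrm{poly}(\epsilon^{-1}\log n)\cdot\log\|\mathcal R\|$.*

If all costs and bids are at least a public minimum fee $c_{\min}\le B$, put $k=\min\{n,\lfloor B/c_{\min}\rfloor\}$. Otherwise put $k=n$.

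**Theorem 2.** *Under the IC and LT models, there is a mechanism with the same three properties and*
$$\mathbb E\sigma(S)\ge(1-1/e-\epsilon)\,\mathrm{OPT}-\mathrm{poly}(\epsilon^{-1}\log n)\,\sigma_{\max}.$$
*Its expected time, including sampling, is $(n+m)\min\{\sigma_{\max},k\}\cdot\mathrm{poly}(\epsilon^{-1}\log n)$.*

We call a market *large* if the additive term is at most $\epsilon\,\mathrm{OPT}$.

### 2.2 Existing Solutions Revisited

**Reverse sampling.** Borgs et al. [7] introduced random RR sets. Under both models, such a set $R$ satisfies $\Pr[R\cap S\neq\emptyset]=\sigma(S)/n$ for all $S$. It is generated in time proportional to its *width* $\sum_{v\in R}(1+d_{in}(v))$ [7, 22]. A sample of RR sets defines a coverage function without looking at any bid.

**The incentive barrier.** The following bound is due to Anari et al. [2]. The appendix includes a short proof.

**Proposition 1.** *No mechanism with the three properties of Definition 1 has a constant ratio above $1-1/e$, even on edgeless graphs with $\mathrm{OPT}=\Omega(n)$.*

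## 3. PROPOSED FRAMEWORK

### 3.1 Overview

We give each user a *level* $a_i\ge0$ and aim to hire her when an exponential *clock* falls below that level. The levels solve a concave program. The price of a user is found by pinning her level to her clock and optimizing the other levels.

**Parameters.** We prove Theorem 1 with $O(\epsilon)$ in place of $\epsilon$, for $\epsilon\le1/100$. Scale so that $B=f_{\max}=1$, and ignore users with $f(\{i\})=0$. Let $c_i$ be the larger of $i$'s bid and $\epsilon/n$. A user who bids more than $1$ gets $c_i=\infty$ and level $0$ in every program, and is omitted from the analysis. Set
$$L=\lceil C_0\epsilon^{-1}\ln(n/\epsilon)\rceil,\qquad \eta=1/L,\qquad K=L^{34},$$
$$\lambda_j=L^{100}e^{j/L^7}\quad\text{for } 0\le j\le J=\lceil L^7\ln 2n\rceil .$$
The letter $C$ denotes absolute constants that may change from line to line. The constant $C_0$ is sufficiently large relative to all of them. In particular, $J+1\le L^8$ and $n^\eta,L^\eta\le1+\epsilon/4$.

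**The program.** Define
$$g(y)=\int_0^1e^{t-1-ty}\,dt,\qquad h(z)=1-\exp(-e^{-z}),\qquad \kappa=\frac hg,\qquad \rho(z)=\frac{z^\eta}{\kappa(z)} .$$
Let $\varphi$ and $\psi$ be the integrals of $g$ and $\rho$ from $0$. For a level vector $a$, put
$$y_R=\sum_{i\in R}a_i,\qquad \Phi(a)=\sum_Rw_R\varphi(y_R).$$
Given a multiplier $\lambda\ge1$, a set $Z$ of *pinned* users and values $z_i\ge0$, the program $P(\lambda,Z,z)$ is
$$\text{maximize }\ \Phi(a)-\lambda\sum_{i\notin Z}c_i\psi(a_i)\quad\text{subject to } a\ge0,\ \ a_i=z_i\ (i\in Z).$$
It does not involve the bids of pinned users. We write $P(\lambda)$ when $Z=\emptyset$.

**Table 1: Quantities attached to a level vector**

| Notation | Definition | Meaning |
|---|---|---|
| $M_i$ | $\sum_{R\ni i}w_R\,g(y_R)$ | marginal $\partial_i\Phi$ |
| $U$ | $\sum_Rw_R(1-e^{-y_R})$ | expected coverage |
| $A$ | $\sum_ia_iM_i$ | total weight of the users |
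| $Q=\sum_iQ_i$ | $Q_i=M_i\,(a_i-1+\kappa(a_i))$ | payment bound, scaled by $\lambda$ |

**Lemma 1.** *Let $I(a)=\int_0^ah(z)e^{-z}dz$. Then:*

1. *$(1-y)g(y)=e^{-y}-1/e$, $\;yg(y)\le1-e^{-y}$, and $g(y)\ge 1/(e(1+y))$.*
2. *$g$ is log-convex, $0\le-g'\le g$, and $-yg'(y)\le2g(y)$.*
3. *$\kappa(0)=1$, and both $-h'/h$ and $-\kappa'/\kappa$ lie in $[0,1]$.*
4. *$I(a)=g(a)(a-1+\kappa(a))$, and $ag(a)/6\le I(a)\le ag(a)$.*

Proofs not given in the text are in the appendix. Lemma 1 implies
$$\eta\le \frac{z\rho'(z)}{\rho(z)}\le\eta+z,\qquad M_i\le g(a_i)\le 1,\qquad a_iM_i\le 1,\qquad Q\le A\le\min\{U,6Q\}.\tag{1}$$
For $z\ge1$ we also have $\rho(z)\ge e^{z-1}/(1+z)$. Hence
$$\rho(z)\le n/\epsilon\ \Longrightarrow\ z\le L/2.\tag{2}$$
Since $\rho$ increases from $0$ to $\infty$, every program has a unique solution. Its free levels satisfy
$$M_i=\lambda c_i\rho(a_i),\qquad 0<a_i\le L/2.\tag{3}$$

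**Example 1.** Take one user of value $1$, and set $\eta=0$. For $\lambda c<1-1/e$, the first-order condition becomes $h(a)=\lambda c$. She is hired with probability $1-e^{-a}=1+\ln(1-\lambda c)$, which is the optimal additive rule of [2].

**The mechanism.** Section 4 gives a deterministic solver. For each program used below, it returns estimates satisfying
$$e^{-L^{-3}}M_i\le\hat M_i\le M_i\quad\text{for all }i,\qquad|\hat Q-Q|\le1,\tag{4}$$
where $M_i$ and $Q$ belong to the exact solution.

```
Algorithm 1: Batch pricing
1  Draw τ uniformly from [5ε, 6ε]. Independently put each user in one
   of K groups, and in one of the K batches of that group, uniformly.
   Give her an independent clock t_i = max{1/n, Exp(1)}.
2  for each group Γ do
3     λ ← the smallest λ_j for which P(λ_j, Γ, 0) has Q̂ ≤ (1−τ)λ_j
4     for i in Γ:  p_i⁻ ← M̂_i / (λ ρ(t_i)), read from P(λ, Γ, 0)
5                  z_i ← t_i if c_i ≤ p_i⁻, and 0 otherwise
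6     for each batch Z of Γ do
7        for i in Z:  p_i⁺ ← M̂_i / (λ ρ(t_i)), read from P(λ, Z, z)
8        H ← { i in Z : c_i ≤ min(p_i⁻, p_i⁺) }
9        if the sum over H of min(p_i⁻, p_i⁺) is at most 1/K² then
10          hire every i in H and pay her min(p_i⁻, p_i⁺)
```

Line 3 is well defined because $Q\le n$. We say that the members of $H$ *accept*. The screening in Line 5 keeps a crowd of expensive users from being pinned at high levels and distorting the prices in Line 7.

**Lemma 2.** *Algorithm 1 is universally truthful, individually rational and budget feasible.*

*Proof.* Fix the random choices and all bids except that of $i$. Neither the multiplier of her group nor $p_i^-$ depends on her bid. All bids that pass Line 5 give the same $z$, and hence the same prices in her batch. All bids with which she accepts give the same $H$ and the same outcome in Line 9.

So either she is never hired, or there is a fixed $p\in[\epsilon/n,1]$ such that she is hired exactly when she bids at most $p$, and is then paid $p$. This gives the first two properties. Each of the $K^2$ batches spends at most $1/K^2$. □

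### 3.2 Bounds on Value and Prices

From now on the bids are truthful. The next lemma shows that the two losses of $1-1/e$ do not multiply.

**Lemma 3.** *The solution of $P(\lambda)$ satisfies $U\ge(1-1/e)\mathrm{OPT}+Q-(1+\epsilon)^2\lambda$.*

*Proof.* Let $O$ be an optimal set and write $\kappa_i=\kappa(a_i)\le1$. Then
$$U-Q+\sum_{o\in O}M_o\kappa_o=\sum_Rw_R\Big[1-e^{-y_R}-g(y_R)\Big(\sum_{i\in R}(a_i-1+\kappa_i)-\sum_{o\in O\cap R}\kappa_o\Big)\Big].$$
The inner parenthesis is at most $y_R$, so every bracket is nonnegative. If $O$ meets $R$, the parenthesis is at most $y_R-1$. By Lemma 1, the bracket is then at least
$$1-e^{-y_R}+(1-y_R)g(y_R)=1-1/e .$$
Finally, (3) gives $M_o\kappa_o=\lambda c_oa_o^\eta\le(1+\epsilon)\lambda c_o$, and $\sum_{o\in O}c_o\le1+\epsilon$. □

To bound prices, we must control a user's marginal while all other users react to her level.

**Lemma 4.** *Take a program in which $i$ is free, with level $a_i$ and marginal $M_i$. Let $m(z)$ be her marginal in the solution obtained by also pinning her at $z$. Then $m$ is nonincreasing, $m/g$ is nondecreasing, and $m(a_i)=M_i$.*

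*Proof.* The last claim is immediate. Let $W(z)$ be the optimal value with $i$ pinned at $z$. Joint concavity and optimality of the free levels give $W(z')\le W(z)+m(z)(z'-z)$ for all $z,z'$. Thus $m$ is nonincreasing.

By log-convexity, $g(y+x)/g(x)$ is nondecreasing in $x$. So when all other levels are held fixed, $\partial_i\Phi/g(x)$ is nondecreasing in $i$'s level $x$. Let $z<z'$. Raising only this level in the solution for $z$, and lowering only this level in the solution for $z'$, gives
$$\frac{m(z)}{g(z)}\big(\varphi(z')-\varphi(z)\big)\le W(z')-W(z)\le\frac{m(z')}{g(z')}\big(\varphi(z')-\varphi(z)\big).\qquad\square$$

Consequently, the price $p(z)=m(z)/(\lambda\rho(z))$ is strictly decreasing and $p(a_i)=c_i$. For $1/n\le z\le a_i$, it satisfies
$$c_i\,(a_i/z)^\eta\le p(z)\le n^\eta\,\frac{h(z)M_i}{\lambda\,g(a_i)}.\tag{5}$$
A clock satisfies $\mathbb E[h(t_i)\mathbf 1\{t_i\le a\}]\le I(a)$. By Lemma 1, offering $p(t_i)$ therefore costs at most $n^\eta Q_i/\lambda$ in expectation.

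### 3.3 Pricing in Batches

Algorithm 1 pins a whole batch rather than one user. We show that this changes little.

Let $a$ solve $P(\lambda)$, and let $a'$ solve another program. A user who is free in both is *$\xi$-moved* if $|\ln(a_i'/a_i)|>\xi$. Her *weight* is
$$\omega_i=\lambda c_i\max\{a_i\rho(a_i),\,a_i'\rho(a_i')\}.$$
Unprimed quantities refer to $a$, and primed ones to $a'$.

**Lemma 5 (Stability).** *Let $0<\xi\le1/L$, and let $\Omega$ be the total weight of the $\xi$-moved users.*

1. *If $a'$ solves $P(\lambda,Z,z)$, then $\Omega\le CL^2\xi^{-2}\sum_{j\in Z}M_j(a_j+z_j)$.*
2. *If $a'$ solves $P(\lambda e^{-1/L^7})$, then $\Omega\le CL^{-6}\xi^{-2}A'$.*

Let $\lambda^*$ be the smallest $\lambda_j$ for which the solution of $P(\lambda_j)$ has $Q\le(1-\tau)\lambda_j$. Let $\mathcal E$ be the event that every group chooses $\lambda^*$ in Line 3.

**Lemma 6.** *We have $\Pr[\mathcal E]\ge1-2\epsilon$. Moreover, for every $\tau$, the solution of $P(\lambda^*)$ satisfies*
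$$(1+24\epsilon)U\ge(1-1/e)\mathrm{OPT}-2\lambda_0,\qquad\lambda^*\le2U+\lambda_0 .$$

For the next three lemmas, fix $\tau$ and consider the *ideal run*, in which every group uses $\lambda=\lambda^*$. Unmarked quantities refer to $P(\lambda)$, so $A\le6\lambda$. Put $\xi=L^{-2}$.

For a user $i$ in group $\Gamma$ and batch $Z$, define two levels:

- $a_i^-$ is her level in $P(\lambda,\Gamma\setminus\{i\},0)$;
- $a_i^+$ is her level in $P(\lambda,Z\setminus\{i\},z)$.

Neither depends on $t_i$. Let $\beta_i^\pm$ be her weight in the corresponding program if she is $\xi$-moved there, and $0$ otherwise.

**Lemma 7.** $\sum_i\mathbb E[\beta_i^-+\beta_i^+]\le CL^{-26}\lambda$.

*Proof.* Fix a set $T$ with values $z_j$, and let $Z$ contain each member of $T$ independently with probability $1/K$. Let $\beta_i(Y)$ be $i$'s weight if pinning $Y$ makes her $\xi$-moved, and $0$ otherwise. The set $Z\setminus\{i\}$ is distributed as $Z$ conditioned on $i\notin Z$. Lemma 5 therefore gives
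$$\sum_{i\in T}\mathbb E\,\beta_i(Z\setminus\{i\})\le2\,\mathbb E\sum_{i\notin Z}\beta_i(Z)\le\frac{CL^6}K\sum_{j\in T}M_j(a_j+z_j).\tag{6}$$
Taking $T=V$ and $z=0$ yields $\sum_i\mathbb E\beta_i^-\le CL^6A/K$.

Next, we bound the values chosen in Line 5. Suppose $z_i>0$, and apply Lemma 4 to $P(\lambda,\Gamma\setminus\{i\},0)$. Since $g(0)/g(x)\le e^x$,
$$\lambda c_i\rho(t_i)\le m(0)\le e^{a_i^-}m(a_i^-)=e^{a_i^-}\lambda c_i\rho(a_i^-).$$
If $a_i^-\le\eta$, then (1) gives $t_i\le e\,a_i^-$. Otherwise (2) gives $t_i\le L\le L^2a_i^-$. So $z_i\le L^2a_i^-$ in all cases.

Also $M_ia_i^-\le2M_ia_i+\beta_i^-$, and hence $\mathbb E\sum_iM_iz_i\le3L^2A$. Now condition on the groups and clocks, and apply (6) to each group. Summing and taking expectations gives $\sum_i\mathbb E\beta_i^+\le CL^8A/K$. □

Suppose that $i$ passes Line 5. Then Line 7 estimates exactly the price $p(t_i)$ of Section 3.2 for the program $P(\lambda,Z\setminus\{i\},z)$. Combining (4), (5) and $m(0)\ge m(a_i^-)$, we obtain
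$$t_i\le e^{-\xi}\min\{a_i^-,a_i^+\}\ \Longrightarrow\ i\text{ accepts}\ \Longrightarrow\ t_i\le a_i^+.\tag{7}$$

**Lemma 8.** *Each batch fails the test in Line 9 with probability at most $CL^{-25}$.*

*Proof.* Put $N=K^2$ and
$$X_i=\mathbf 1\{t_i\le e^\xi a_i\}\,h(t_i)M_i/g(a_i)\in[0,1].$$
Since $I$ is concave, $\mathbb EX_i\le e^\xi Q_i$. The sum of the $X_i$ over a fixed batch is a sum of independent terms, with mean at most $e^\xi(1-5\epsilon)\lambda/N$. By Chebyshev's inequality, it exceeds $(1-3\epsilon)\lambda/N$ with probability at most $N/(\epsilon^2\lambda)\le L^{-30}$.

For a free user at level $x$, the marginal divided by $g(x)$ equals $\lambda c_ix^\eta/h(x)$. This changes by a factor of at most $e^{2L\xi}$ when $x$ changes by a factor of at most $e^\xi$. So by (5) and (7), an accepting user with $\beta_i^+=0$ has $\lambda p_i^+\le(1+\epsilon)X_i$.

For the remaining users, average over $t_i$ alone and use (5) and (7). This gives
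$$\mathbb E\big[\lambda p_i^+\,\mathbf 1\{i\text{ accepts},\ \beta_i^+>0\}\big]\le2\,\mathbb E\beta_i^+.$$
By symmetry of the batches, Lemma 7 and Markov's inequality, these terms total more than $\epsilon\lambda/N$ in a fixed batch with probability at most $CL^{-25}$. Finally, $(1+\epsilon)(1-3\epsilon)+\epsilon\le1$. □

Let $\tilde S$ be the set hired in the ideal run, and let $S^*=\{i:t_i\le e^{-2\xi}a_i\}$.

**Lemma 9.** *We have $\mathbb Ef(S^*)\le U$ and $\mathbb Ef(\tilde S\cap S^*)\ge(1-\epsilon)U-\epsilon\lambda-1$.*

*Proof.* Users join $S^*$ independently. Its expected coverage is the value of $U$ at the vector $e^{-2\xi}a$, with entries below $1/n$ replaced by $0$. Thus $e^{-2\xi}U-1\le\mathbb Ef(S^*)\le U$.

Let $D=S^*\setminus\tilde S$. We first bound $\sum_iM_i\Pr[i\in D]$. By (7), a member of $D$ either has $\beta_i^-+\beta_i^+>0$ or lies in a failed batch.

The first event is independent of $t_i$, and $\Pr[i\in S^*]\le a_i$. By Lemma 7, it contributes at most $CL^{-26}\lambda$. For the second event, fix a batch $Z$. The sum $\sum_{i\in Z\cap S^*}M_i$ has second moment at most $(A/N)^2+A/N\le C(\lambda/N)^2$. Lemma 8 and the Cauchy–Schwarz inequality, summed over the $N$ batches, now give
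$$\sum_iM_i\Pr[i\in D]\le CL^{-12}\lambda.\tag{8}$$

We convert (8) into a bound on lost coverage. Let
$$Y_{R,i}=|(S^*\cap R)\setminus\{i\}|,\qquad s_i=\sum_{R\ni i}\frac{w_R}{1+Y_{R,i}} .$$
Then $f(S^*)-f(S^*\setminus D)\le\sum_{i\in D}s_i$. For $Y=Y_{R,i}$ with mean $\mu$,
$$\mathbb E(1+Y)^{-2}\le2\int_0^1(1-x)\,\mathbb E x^Y\,dx\le2\int_0^1(1-x)e^{-\mu(1-x)}dx\le\frac C{(1+\mu)^2}.$$
Since $\Pr[j\in S^*]\ge(a_j-2/n)/(CL)$ and $a_i\le L$, we have $1+y_R\le CL(1+\mu)$. Lemma 1 and the triangle inequality then give $(\mathbb Es_i^2)^{1/2}\le CLM_i$.

As $s_i$ is independent of $t_i$, two applications of Cauchy–Schwarz yield
$$\mathbb E\sum_{i\in D}s_i\le CL\sum_iM_i\sqrt{a_i\Pr[i\in D]}\le CL\sqrt{A\cdot L^{-12}\lambda}\le\epsilon\lambda.\qquad\square$$

**Approximation guarantee.** On $\mathcal E$, the actual and ideal runs coincide. Therefore
$$f(S)\ge f(\tilde S\cap S^*)-\mathbf 1_{\mathcal E^c}\,f(S^*).$$
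Given $\tau$, the event $\mathcal E$ depends only on the groups, and $S^*$ only on the clocks. Lemmas 6 and 9 give
$$\mathbb E[f(S)\mid\tau]\ge\big(1-3\epsilon-\Pr[\mathcal E^c\mid\tau]\big)\,U-2\lambda_0 .$$
Since $f\ge0$, we may replace the coefficient of $U$ by its positive part. Inserting the lower bound on $U$ from Lemma 6 and averaging over $\tau$, we obtain
$$\mathbb Ef(S)\ge(1-1/e-O(\epsilon))\,\mathrm{OPT}-O(L^{100}).\tag{9}$$

## 4. TIME COMPLEXITY ANALYSIS

The factor $z^\eta$ in $\rho$ costs only $O(\epsilon)$ in the ratio. It made Lemma 5 possible, and it also gives a fast solver.

For a free user at the current levels, put
$$u_i=\lambda c_i\rho(a_i),\qquad r_i=\ln(M_i/u_i),\qquad d_i=\min\{|r_i|,1\}.$$
With $\gamma=L^{-2}$, a *step* on a set of free users multiplies each of their levels by $1+\gamma d_i\,\mathrm{sign}(r_i)$.

```
Algorithm 2: Solving P(λ, Z, z)
1  Set every free level to 1.
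2  repeat O(L⁴) times
3     while some free user has r_i > η do
4        take a step on { i : r_i > η }
5     take a step on all free users
```

**Lemma 10.** *For $\lambda_0\le\lambda\le\lambda_J$ and pinned values at most $L$, Algorithm 2 takes $O(L^9)$ steps and yields estimates satisfying (4).*

*Proof.* Let $F$ be the negated objective, with minimum $F^*$. A level rises only when $r_i>0$, so by (2) all levels stay at most $L$. Put $v_i=a_i\max\{M_i,u_i\}\,d_i^2$.

*Every step descends.* Let $\delta_i$ be the relative change of $a_i$ in a step. By Cauchy–Schwarz, $(\sum_{i\in R}a_i\delta_i)^2\le y_R\sum_{i\in R}a_i\delta_i^2$. Along the step, $y_R$, $g(y_R)$ and $\rho(a_i)$ change by at most constant factors. By Lemma 1 and (1), the second derivative of $F$ along the step is therefore at most $C\sum_ia_i\delta_i^2(M_i+Lu_i)$.

Also $|M_i-u_i|\ge\max\{M_i,u_i\}\,d_i/2$. So $F$ falls by at least
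$$(\gamma/2-CL\gamma^2)\sum v_i\ge(\gamma/4)\sum v_i,$$
where the sums run over the users in the step.

*Line 5 makes progress.* At Line 5, all $r_i\le\eta$. Define $b_i$ by $\lambda c_i\rho(b_i)=M_i$. Replacing $\Phi$ by its tangent plane shows that
$$F-F^*\le\sum_i|M_i-u_i|\,|b_i-a_i| .$$
By (1), $|\ln(b_i/a_i)|\le|r_i|/\eta$. Since $r_i\le\eta$, this gives $|b_i-a_i|\le2La_id_i$. Moreover, $|M_i-u_i|\le\max\{M_i,u_i\}\,d_i$. Hence $F-F^*\le2L\sum_iv_i$, and Line 5 shrinks the gap by a factor $1-1/(8L^3)$.

*Accuracy.* The initial gap is polynomial in $n$ and $L$. On $[0,L]^n$, $F$ is strongly convex in the free levels, with modulus at least $\epsilon/(nL^2)$. So $O(L^4)$ repetitions bring the levels within $\ell_1$-distance $\zeta=1/(nL^4)$ of the solution.

Every marginal is then correct within a factor $e^{\pm\zeta}$, and $Q$ is correct within $4n\zeta\le1$. Multiplying the computed marginals by $e^{-\zeta}$ gives (4).

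*Number of steps.* Within the while loop levels only rise, so the set in Line 4 only shrinks. Some level therefore grows by a factor of at least $1+\gamma\eta$ in every step of the loop. It starts at no less than $(1-\gamma)^{O(L^4)}$ and stays at most $L$. So each loop takes $O(L^5)$ steps. □

**Proof of Theorem 1.** A step takes $O(\|\mathcal R\|)$ operations and depth $O(\log\|\mathcal R\|)$. Algorithm 1 solves $K(J+1)+K^2=\mathrm{poly}(L)$ programs. Combine Lemmas 2 and 10 with (9), and rescale $\epsilon$. □

**Proof of Theorem 2.** The width of an RR set is at most $n+m$. Its mean is
$$\mu=\frac1n\sum_v\sigma(\{v\})(1+d_{in}(v))\le\frac{\sigma_{\max}(n+m)}n .$$
Let $\ell=C_1\ln(n/\epsilon)$ for a large constant $C_1$. Draw pilot RR sets until their total width reaches $(n+m)\ell$, and let $t$ be their number. Wald's identity gives $\mu\,\mathbb Et\le2(n+m)\ell$. A Chernoff bound gives $t\ge(n+m)\ell/(2\mu)$ with probability at least $1-\epsilon$.

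Now draw $\theta=\lceil\epsilon^{-2}\min\{n\ell,kt\}\rceil$ fresh RR sets, each with weight $n/\theta$. Their expected total width is $O((n+m)\,\ell\,\epsilon^{-2}\min\{\sigma_{\max},k\})$.

Fix $S$ with $1\le|S|\le k$, and let $x=\max\{\sigma(S),\sigma_{\max}\}\ge|S|$. When the lower bound on $t$ holds,
$$\Pr\big[\,|f(S)-\sigma(S)|>\epsilon x\,\big]\le2e^{-\epsilon^2\theta x/(3n)}\le2e^{-\ell|S|/6}.$$
By a union bound, all such sets are estimated within $\epsilon x$ with probability at least $1-2\epsilon$. They include the singletons, the optimal set and the hired set, whenever these are nonempty.

Apply Theorem 1 to $f$ and rescale $\epsilon$. The sample does not depend on the bids, so the three properties hold for every sample. □

## 5. RELATED WORK

**Public costs.** Kempe et al. [14] initiated the algorithmic study of IM. With known costs, the ratio $1-1/e$ is attainable for coverage [21], and it is optimal unless P = NP [10]. The modified greedy rule underlying IMAGE has ratio about $0.42944$ for monotone submodular objectives [4]. For equal costs, Zhang [24] and Seddighin [18] give nearly linear and almost linear time algorithms for IM. These works do not consider incentives.

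**Private costs.** Constant ratios for monotone submodular values in arbitrary markets go back to [8, 19]. A recent deterministic linear-time mechanism has ratio above $1/4$ [25]. Balkanski and Hartline [5] obtain $(1-1/e)^2$ in large markets with a known prior, against a Bayesian benchmark.

The large-market mechanisms of [2, 13] have lower ratios than ours, but they are more general in other respects. They are deterministic, handle all monotone submodular functions, and require only $f_{\max}/\mathrm{OPT}\to0$.

**Ideas we build on.**

- The function $h$ is the additive pricing rule of [2]. The function $\varphi$ is a Poisson form of the non-oblivious potential of Filmus and Ward [11]. We couple them through the cost term $\psi$.
- Optimizing a concave function tied to Poisson rounding, in order to obtain truthfulness, is due to Dughmi, Roughgarden and Yan [9].
- Lemma 4 is a Le Chatelier-type statement in the sense of [15], and Lemma 2 uses Myerson's threshold payments [16].
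- The random offset $\tau$ follows the consensus technique of Goldberg and Hartline [12]. Rubinstein and Zhao [17] use random partitions in additive large markets.
- Our solver borrows from parallel algorithms for positive linear programs [1, 23].
- Babaioff, Kleinberg and Slivkins [3] compute all payments from one run on randomly perturbed bids. Their payments are truthful in expectation and involve random rebates. Batch pricing perturbs levels instead, and gives threshold payments under a hard budget.

## 6. CONCLUSIONS

In large markets, private costs do not lower the worst-case ratio of BIM below $1-1/e$. A universally truthful mechanism attains this ratio up to $\epsilon$, and finds all its payments, in time nearly linear in the RR sample.

Three limitations remain. The powers of $\epsilon^{-1}\log n$ in our analysis are far too large for practice, and we report no experiments. The sample itself may exceed the graph size by a factor of about $\min\{\sigma_{\max},k\}$. Finally, the guarantee says nothing when a few celebrities account for most of the optimum.

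## 7. APPENDIX

**Proof of Proposition 1.** Draw independent costs with distribution function $1/(e(1-x))$ on $[0,1-1/e]$. Their mean is $1-2/e$. Take $B=(1-2/e+\delta)n$ for a small $\delta>0$. Then $\mathrm{OPT}=\Omega(n)$ always, and $\mathbb E\,\mathrm{OPT}=(1-o(1))n$.

Fix the mechanism's random choices and all costs but one. The remaining user faces a threshold $p$ and is paid at least $p$ when hired [16]. Her hiring probability $x$ satisfies $x(1-p)\le1/e$. Her expected payment is therefore at least $x-1/e$. Summing over users gives $\mathbb E|S|\le B+n/e=(1-1/e+\delta)n$. □

**Proof of Lemma 1.**

1. The identity follows by integration. The bounds follow from $1/e\le e^{t-1}\le1$ and $(1-e^{-y})/y\ge1/(1+y)$.
2. The function $g$ is a positive mixture of exponentials with rates in $[0,1]$, which gives the first two claims. Integrating the $t$-derivative of $te^{t-1-ty}$ gives $-yg'=g-g'-e^{-y}\le2g$.
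3. We have $h(0)=g(0)=1-1/e$. With $x=e^{-z}$, the ratio $-h'/h=x/(e^x-1)$ rises from $1/(e-1)$ towards $1$. The ratio $-g'/g$ falls from $1/(e-1)$ and stays nonnegative. Their difference is $-\kappa'/\kappa$.
4. Substituting $x=e^{-z}$ gives $I(a)=h(a)+1/e-e^{-a}$, which equals $h(a)+(a-1)g(a)$. The upper bound follows from $\kappa\le1$. For the lower bound, put $b=\min\{a,1\}$. Then $I(a)\ge h(1)(1-e^{-b})\ge b/6\ge ag(a)/6$. □

**Proof of Lemma 5.** For a free user, let
$$D_i=\int_{a_i}^{a_i'}\big(\rho(x)-\rho(a_i)\big)\,dx\ge0 .$$
If $a_i'>e^\xi a_i$, restrict the integral to $[e^{-\xi/2}a_i',a_i']$. On that interval, (1) gives $\rho(x)\ge\rho(a_i')/e$ and $\rho(a_i)\le e^{-\eta\xi/2}\rho(x)$. If $a_i'<e^{-\xi}a_i$, restrict it to $[e^{-\xi}a_i,e^{-\xi/2}a_i]$, where $\rho(x)\le e^{-\eta\xi/2}\rho(a_i)$. In both cases $\lambda c_iD_i\ge\eta\xi^2\omega_i/C$. Hence
$$\Omega\le CL\xi^{-2}\sum_i\lambda c_iD_i .$$

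For part 1, let $T$ be the objective of $P(\lambda,Z,z)$, viewed as a function of all levels. Concavity of $\Phi$ and (3) give
$$T(a')\le T(a)+\sum_{j\in Z}M_j(z_j-a_j)-\sum_{i\notin Z}\lambda c_iD_i .$$
Let $a^0$ be $a$ with the levels in $Z$ set to $0$. Optimality of $a'$ and monotonicity of $\Phi$ give
$$T(a')\ge T(a^0)=T(a)-\big(\Phi(a)-\Phi(a^0)\big).$$
Since $g(x)\le\min\{1,1/x\}$, Lemma 1 gives $\varphi(y)/y\le Lg(y)$ for $0<y\le nL$. By concavity of $\varphi$,
$$\Phi(a)-\Phi(a^0)\le\sum_Rw_R\frac{\varphi(y_R)}{y_R}\sum_{j\in R\cap Z}a_j\le L\sum_{j\in Z}M_ja_j .$$
Together, these inequalities prove part 1.

For part 2, let $\lambda'=\lambda e^{-1/L^7}$ and $\Psi(a)=\sum_ic_i\psi(a_i)$. Concavity and (3) give
$$\Phi(a')-\lambda\Psi(a')\le\Phi(a)-\lambda\Psi(a)-\sum_i\lambda c_iD_i .$$
Optimality of $a'$ gives $\Phi(a')-\lambda'\Psi(a')\ge\Phi(a)-\lambda'\Psi(a)$. Subtracting, and using $\psi(x)\le x\rho(x)$, we obtain
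$$\sum_i\lambda c_iD_i\le(\lambda-\lambda')\Psi(a')\le2L^{-7}A'.\qquad\square$$

**Proof of Lemma 6.** By (3), a free user has $Q_i=\lambda c_i\,q(a_i)$, where $q(x)=x^\eta I(x)/h(x)\le x\rho(x)$. Concavity of $I$ and Lemma 1 give
$$0\le xq'(x)/q(x)\le2L\qquad(0<x\le L).\tag{10}$$

*Value.* If $\lambda^*=\lambda_0$, both inequalities follow from Lemma 3. Otherwise, let $\lambda'$ be the preceding multiplier, so that $Q'>(1-6\epsilon)\lambda'$.

Apply part 2 of Lemma 5 with $\xi=L^{-2}$. Together with (10) and $A'\le6Q'$, it gives $Q'\le e^{2/L}Q+CL^{-2}Q'$. Hence $Q\ge(1-8\epsilon)\lambda^*$, and so $\lambda^*\le2Q\le2U$. Lemma 3 now gives
$$U\ge(1-1/e)\mathrm{OPT}-12\epsilon\lambda^*\ge(1-1/e)\mathrm{OPT}-24\epsilon U .$$

*Agreement.* Fix $\lambda=\lambda_j$ and a group $\Gamma$. The sum $A_\Gamma=\sum_{i\in\Gamma}a_iM_i$ has independent terms in $[0,1]$ and mean $A/K$. By Bernstein's inequality, $A_\Gamma\le(2A+\lambda)/K$ except with probability $e^{-\lambda/(3K)}$. So with probability at least $1-\epsilon$, this bound holds for all $j$ and $\Gamma$.

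On that event, apply part 1 of Lemma 5 to $P(\lambda,\Gamma,0)$ with $\xi=L^{-11}$. By (4) and (10), the group's estimate $\hat Q$ and the value $Q$ of $P(\lambda)$ satisfy
$$|\hat Q-Q|\le4L\xi Q+CL^2\xi^{-2}A_\Gamma+1\le\Delta\,(Q+\lambda),\qquad\Delta=CL^{-10}.$$
Thus the test in Line 3 agrees with the test defining $\lambda^*$, unless $|Q/\lambda-(1-\tau)|\le3\Delta$. Over the choice of $\tau$, this happens for some $j$ with probability at most $6\Delta(J+1)/\epsilon\le\epsilon$. □

## 8. REFERENCES

[1] Z. Allen-Zhu and L. Orecchia. Using optimization to break the epsilon barrier: A faster and simpler width-independent algorithm for solving positive linear programs in parallel. In *SODA*, 2015.

[2] N. Anari, G. Goel, and A. Nikzad. Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets. In *FOCS*, 2014. arXiv:1405.2452.

[3] M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *J. ACM*, 62(2), 2015.

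[4] K. Baliga, A. Xie, and A. Byju. Greedy+Singleton for knapsack-constrained monotone submodular maximization has approximation ratio exactly β\* ≈ 0.42944. arXiv:2611.13575, 2026.

[5] E. Balkanski and J. D. Hartline. Bayesian budget feasibility with posted pricing. In *WWW*, 2016.

[6] S. Bian, Q. Guo, S. Wang, and J. X. Yu. Efficient algorithms for budgeted influence maximization on massive social networks. *PVLDB*, 13(9):1498–1510, 2020.

[7] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. In *SODA*, 2014.

[8] N. Chen, N. Gravin, and P. Lu. On the approximability of budget feasible mechanisms. In *SODA*, 2011.

[9] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms: Toward optimal combinatorial auctions. In *STOC*, 2011.

[10] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

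[11] Y. Filmus and J. Ward. The power of local search: Maximum coverage over a matroid. In *STACS*, 2012.

[12] A. V. Goldberg and J. D. Hartline. Competitiveness via consensus. In *SODA*, 2003.

[13] P. Jalaly and É. Tardos. Simple and efficient budget feasible mechanisms for monotone submodular valuations. arXiv:1703.10681.

[14] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. In *SIGKDD*, 2003.

[15] P. Milgrom and J. Roberts. The LeChatelier principle. *American Economic Review*, 86(1), 1996.

[16] R. B. Myerson. Optimal auction design. *Math. Oper. Res.*, 6(1), 1981.

[17] A. Rubinstein and J. Zhao. Beyond worst-case budget-feasible mechanism design. arXiv:2211.08711.

[18] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[19] Y. Singer. Budget feasible mechanisms. In *FOCS*, 2010.

[20] Y. Singer. How to win friends and influence people, truthfully: Influence maximization mechanisms for social networks. In *WSDM*, 2012.

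[21] M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 32(1), 2004.

[22] Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. In *SIGMOD*, 2014.

[23] N. E. Young. Sequential and parallel algorithms for mixed packing and covering. In *FOCS*, 2001.

[24] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[25] Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time. arXiv:2612.47310, 2026.
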